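# A Short Proof of the Error Bounds for Approximate Secular Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The cubic regularization subproblem reduces to a scalar secular equation involving the whole spectrum of the Hessian. Gao, Yue and Ng replaced all but the $m$ smallest eigenvalues by one number. Their main theorem bounds the resulting change in the root linearly in the eigenvalue error, and a companion theorem gives a quadratic bound. We prove the linear bound by summing a single tangent-line inequality, and deduce the quadratic bound from it. The published statements need one correction. Their constants are minima of two entries, and a four-dimensional example shows that the second entry is false as printed. We improve the first entry, prove a corrected second entry, and recover the printed constants in two explicit regimes. Our bounds need no eigenvalue gap.

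## 1 Introduction

Cubic regularization of Newton's method goes back to Griewank [4], and was developed by Nesterov and Polyak [7] and by Cartis, Gould and Toint [1]. Its step is a solution of the cubic regularization subproblem (CRS)

$$
\min_{\mathbf x\in\mathbb R^n}\ \mathbf b^{\mathrm T}\mathbf x+\frac12\mathbf x^{\mathrm T}\mathbf A\mathbf x+\frac\rho3\|\mathbf x\|^3, \tag{1}
$$

with $\rho>0$, $\mathbf A$ symmetric and $\|\cdot\|$ the Euclidean norm. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\mathbf A$, let $\mathbf v_1,\dots,\mathbf v_n$ be corresponding orthonormal eigenvectors, and put $c_i=-\mathbf b^{\mathrm T}\mathbf v_i$. Thus $\sum_i c_i^2=\|\mathbf b\|^2$.

**Proposition 1** ([7, 1]). *The global minimizers of (1) are exactly the vectors $\mathbf x$ such that $(\mathbf A+\sigma\mathbf I)\mathbf x=-\mathbf b$ and $\mathbf A+\sigma\mathbf I\succeq\mathbf 0$ for $\sigma=\rho\|\mathbf x\|$.*

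As in [2], we work in the easy case $c_1\ne0$. The minimizer is then $\mathbf x^*=-(\mathbf A+\sigma^*\mathbf I)^{-1}\mathbf b$, where $\sigma^*$ is the root of the secular function

$$
w(\sigma)=\sum_{i=1}^n\frac{c_i^2}{(\lambda_i+\sigma)^2}-\frac{\sigma^2}{\rho^2}. \tag{2}
$$

Roots are always taken in the interval $J=(\max\{0,-\lambda_1\},\infty)$.

To avoid a full eigendecomposition, Gao, Yue and Ng [2] fix $1\le m<n$ and replace $\lambda_{m+1},\dots,\lambda_n$ in (2) by one number $\mu\ge\lambda_m$. The new root is denoted by $\sigma_1^*$, or by $\sigma_2^*$ when $\mu$ is the $c_i^2$-weighted mean of the replaced eigenvalues. Write

$$
\delta=\max_{i>m}|\lambda_i-\mu|,\qquad g=\lambda_m-\lambda_1,\qquad \beta=\rho\|\mathbf b\|,\qquad B_1=\frac{-\lambda_1+\sqrt{\lambda_1^2+4\beta}}2,
$$

and, for $g>0$,

$$
K(B)=\min\left\{\frac{(\lambda_n+B)^3}{g^3},\ \frac{\beta^2}{g^3B}\right\}. \tag{3}
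$$

In this notation, Theorems 1 and 2 of [2] assert that

$$
|\sigma_1^*-\sigma^*|\le K(B_1)\,\delta,\qquad |\sigma_2^*-\sigma^*|\le K(B_1)\,\frac{3\delta^2}{2g}. \tag{4}
$$

(We read the symbol $\lambda_d$ in [2] as $\lambda_n$.)

The proof in [2] is the only earlier one we know. It applies the mean value theorem in $\sigma$ and again in each replaced eigenvalue, bounds $|w'|$ from below in two ways, and locates both roots below $B_1$ by solving quadratic inequalities. For the second estimate, these steps are repeated with one more Taylor term.

That argument establishes (4) with $K(\xi)$ in place of $K(B_1)$, for some $\xi$ between the two roots. It then replaces $\xi$ by its upper bound $B_1$. This is valid in the first entry of (3), but the second entry decreases in $B$. In fact, **both inequalities in (4) are false as printed** (Proposition 3), so they cannot be proved verbatim.

Our main contribution is a short proof of both estimates, under the same hypotheses, with $K(B_1)$ replaced by

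$$
\min\left\{1,\ \frac{\beta^2}{g^3t}\right\},\qquad t=\text{the larger of the two roots}. \tag{5}
$$

This constant is at most $K(\xi)$ for *every* $\xi$ between the roots, because $\lambda_n+\xi>g$ and $\xi\le t$. It is also smaller than the first entry of $K(B_1)$, because $B_1>-\lambda_1$. Hence it implies all of (4) that the argument of [2] justifies. The proof needs no intermediate points, no estimate of $w'$ and no upper bound on the roots. Section 4 gives the counterexample, together with conditions under which (4) does hold as printed.

## 2 The First-Order Truncated Equation

For $\mu\ge\lambda_m$, the first-order truncation introduced in [2] is

$$
w_1(\sigma;\mu)=\sum_{i\le m}\frac{c_i^2}{(\lambda_i+\sigma)^2}+\sum_{i>m}\frac{c_i^2}{(\mu+\sigma)^2}-\frac{\sigma^2}{\rho^2}. \tag{6}
$$

### 2.1 Existence and Uniqueness of the Root

We include the following standard fact (cf. [2, Lemma 1]) for completeness.

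**Lemma 1.** *Each of $w$ and $w_1(\cdot;\mu)$ is strictly decreasing on $J$ and has exactly one root there.*

*Proof.* On $J$, every term is continuous and nonincreasing, and $-\sigma^2/\rho^2$ is strictly decreasing. Since $c_1\neq0$, the limit at the left endpoint is positive or $+\infty$. The limit at infinity is $-\infty$. ∎

### 2.2 Error Analysis

When $g=0$, the minimum in (5) is understood to be $1$.

**Theorem 1.** *Let $\mu\ge\lambda_m$, let $\sigma^*$ and $\sigma_1^*$ be the roots of $w$ and $w_1(\cdot;\mu)$, and put $t=\max\{\sigma^*,\sigma_1^*\}$. Then*

$$
|\sigma_1^*-\sigma^*|\le\min\left\{1,\ \frac{\rho^2\|\mathbf b\|^2}{(\lambda_m-\lambda_1)^3\,t}\right\}\cdot\max_{i>m}|\lambda_i-\mu|. \tag{7}
$$

The only tool is the tangent-line inequality for the inverse square,

$$
\frac1{y^2}-\frac1{z^2}\ge\frac{2(z-y)}{z^3}\qquad(y,z>0), \tag{8}
$$

in which the left side exceeds the right by $(y-z)^2(2y+z)/(y^2z^3)$.

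*Proof.* Let $s\le t$ be the two roots. After division by the square of the root, their equations read

$$
\sum_{i=1}^n\frac{c_i^2}{(sp_i)^2}=\frac1{\rho^2}=\sum_{i=1}^n\frac{c_i^2}{(tq_i)^2},
$$

where $p_i,q_i>0$ are the shifted eigenvalues in the respective denominators of (2) and (6). Thus $q_i-p_i=t-s-e_i$, with $e_i=0$ for $i\le m$ and $|e_i|\le\delta$ for $i>m$.

Apply (8) with $y=sp_i$ and $z=tq_i$, multiply by $c_i^2$ and sum. The left sides add up to zero, so

$$
0\ge\sum_{i=1}^n\frac{c_i^2}{q_i^3}(tq_i-sp_i)=\sum_{i=1}^n\frac{c_i^2}{q_i^3}\big[(t-s)(q_i+s)-se_i\big].
$$

Dividing by $s$ and using $\sum_i c_i^2/q_i^2=t^2/\rho^2\ge st/\rho^2$, we obtain

$$
(t-s)\left(\frac t{\rho^2}+\sum_{i=1}^n\frac{c_i^2}{q_i^3}\right)\le\delta\sum_{i>m}\frac{c_i^2}{q_i^3}. \tag{9}
$$

Keeping only the sum in the parentheses gives $t-s\le\delta$. If $g>0$, keeping only $t/\rho^2$ gives $t-s\le\rho^2\|\mathbf b\|^2\delta/(g^3t)$, since $q_i\ge\lambda_m+t>g$ for $i>m$. ∎

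The error in the root controls the error in the CRS solution. The next statement is an explicit form of [2, Proposition 3].

**Proposition 2.** *If $\tilde\sigma\in J$ and $(\mathbf A+\tilde\sigma\mathbf I)\tilde{\mathbf x}=-\mathbf b$, then*

$$
\|\tilde{\mathbf x}-\mathbf x^*\|\le\frac{|\tilde\sigma-\sigma^*|}{\lambda_1+\tilde\sigma}\,\|\mathbf x^*\|.
$$

*Proof.* Subtracting the two linear systems gives $(\mathbf A+\tilde\sigma\mathbf I)(\tilde{\mathbf x}-\mathbf x^*)=(\sigma^*-\tilde\sigma)\mathbf x^*$. The matrix on the left has least eigenvalue $\lambda_1+\tilde\sigma>0$. ∎

We make two remarks on Theorem 1. First, $t\ge\sigma_1^*$, so the computed root $\sigma_1^*$ may be used in place of $t$ in (7). Second, the estimate $|\sigma_1^*-\sigma^*|\le\delta$ covers $m=1$. This choice performs well in the experiments of [2], but it makes $g=0$, where (4) gives no information.

## 3 The Second-Order Truncated Equation

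The second-order truncation of [2] adds the next Taylor term:

$$
w_2(\sigma;\mu)=w_1(\sigma;\mu)-\frac{2}{(\mu+\sigma)^3}\sum_{i>m}c_i^2(\lambda_i-\mu).
$$

It is used with the weighted mean

$$
\mu=\sum_{i>m}\theta_i\lambda_i,\qquad\theta_i=\frac{c_i^2}{\sum_{j>m}c_j^2}. \tag{10}
$$

We assume that the denominator is nonzero, since otherwise truncation leaves $w$ unchanged.

### 3.1 Existence and Uniqueness of the Root

As observed in [2], the added term vanishes under (10). Hence $w_2(\cdot;\mu)=w_1(\cdot;\mu)$, and Lemma 1 provides a unique root $\sigma_2^*$.

### 3.2 Error Analysis

**Theorem 2.** *With $\mu$ given by (10),*

$$
0\le\sigma^*-\sigma_2^*\le\min\left\{1,\ \frac{\rho^2\|\mathbf b\|^2}{(\lambda_m-\lambda_1)^3\,\sigma^*}\right\}\cdot\frac{3}{2(\mu+\sigma^*)}\max_{i>m}(\lambda_i-\mu)^2. \tag{11}
$$

Since $\mu+\sigma^*>g$, this implies the second estimate of (4) with the constant (5). It also determines the sign of the error. The idea is that some parameter $\nu$ makes the first-order truncation have exactly the root $\sigma^*$, and that $\mu-\nu$ is of order $\delta^2$. Theorem 1 then applies directly. Appendix A gives the proof.

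## 4 The Printed Constants

The following example uses a value of $\mu$ that is both the plain and the weighted mean of the replaced eigenvalues. These are the two choices recommended in [2].

**Proposition 3.** *Let $0<\varepsilon\le1/144$ and*

$$
\mathbf A=\operatorname{diag}(0,1,1,3),\qquad\mathbf b=-(\varepsilon^3,0,\varepsilon,\varepsilon)^{\mathrm T},\qquad\rho=1,\qquad m=2,\qquad\mu=2,
$$

*with the standard basis as eigenvectors. Then both inequalities in (4) fail. In each, the ratio of the left side to the right side tends to infinity as $\varepsilon\to0$.*

*Proof.* Here $c_1\ne0$, $g=\delta=1$ and $\sigma_1^*=\sigma_2^*$. We have

$$
\frac{w(\varepsilon)}{\varepsilon^2}>\frac1{(1+\varepsilon)^2}+\frac1{(3+\varepsilon)^2}-1>\frac1{10}-2\varepsilon>0,
\qquad
\frac{w_1(3\varepsilon/4;2)}{\varepsilon^2}<\frac{16\varepsilon^2}9+\frac12-\frac9{16}<0.
$$

By Lemma 1, $\sigma^*>\varepsilon$ and $\sigma_1^*<3\varepsilon/4$, so both left sides in (4) exceed $\varepsilon/4$. On the other hand, $B_1=\sqrt\beta$ and $\beta<3\varepsilon/2$, so $K(B_1)\le\beta^{3/2}<2\varepsilon^{3/2}$. Both right sides are therefore less than $3\varepsilon^{3/2}$, and each ratio exceeds $1/(12\sqrt\varepsilon)\ge1$. ∎

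Thus no absolute constant factor repairs (4). In the same example, the bounds (7) and (11) have the correct order $\varepsilon$.

Inequality (9) also yields constants that do not involve the roots, including the printed ones in two regimes.

**Proposition 4.** *Let $g>0$.*

*(a) The minima in (7) and (11) may be replaced by $\min\{1,\beta/g^2\}$.*

*(b) If $\beta\ge gB_1$ or $\sigma^*\ge\sqrt\beta$, they may be replaced by $\min\{1,\beta^2/(g^3B_1)\}$. In either case, both inequalities in (4) hold as printed.*

The proof is in Appendix B. The condition $\sigma^*\ge\sqrt\beta$ holds whenever $\lambda_1\le-\sqrt{\rho\|\mathbf b\|}$. This includes the instances of Experiments 1, 2, 3 and 6 of [2], where $\lambda_1=-1$ and $\rho\|\mathbf b\|\le0.1$.

## 5 Conclusion

The first-order error bound for truncated secular equations follows by summing one tangent-line inequality, and the second-order bound reduces to it through a comparison of two means. In the constant of Gao, Yue and Ng, the first entry can be lowered to $1$. The second entry is false with the upper bound $B_1$ in its denominator, and true with the larger root in its place.

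## Appendix A: Proof of Theorem 2

For $i>m$ put $z_i=\lambda_i+\sigma^*>0$, and consider the two means

$$
a=\sum_{i>m}\theta_iz_i=\mu+\sigma^*,\qquad h=\Big(\sum_{i>m}\theta_iz_i^{-2}\Big)^{-1/2}.
$$

We have $h\ge z_{m+1}$, and $h\le a$ by Jensen's inequality. So $\nu=h-\sigma^*$ satisfies $\lambda_m\le\nu\le\mu$. By the definition of $h$,

$$
w_1(\sigma^*;\mu)\le w_1(\sigma^*;\nu)=w(\sigma^*)=0.
$$

Lemma 1 now gives $\sigma_2^*\le\sigma^*$. Moreover, $\sigma^*$ is the exact secular root for the spectrum $(\lambda_1,\dots,\lambda_m,\nu,\dots,\nu)$, with the same $c_i$ and $\rho$. The truncation of this instance is again $w_1(\cdot;\mu)$, and its eigenvalue error is $\mu-\nu=a-h$. By Theorem 1,

$$
\sigma^*-\sigma_2^*\le\min\left\{1,\frac{\beta^2}{g^3\sigma^*}\right\}(a-h). \tag{12}
$$

It remains to show that $h\ge a(1-\tfrac32r)$, where $r=\delta^2/a^2$. This is immediate if $r=0$ or $r\ge1$. Otherwise the $z_i$ lie in $[a-\delta,a+\delta]\subset(0,\infty)$ and have weighted mean $a$. Bounding the convex function $z^{-2}$ by its chord on this interval and averaging, we get

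$$
\frac1{h^2}\le\frac12\left(\frac1{(a-\delta)^2}+\frac1{(a+\delta)^2}\right)=\frac{1+r}{a^2(1-r)^2}\le\frac1{a^2(1-r)^3}.
$$

Hence $h\ge a(1-r)^{3/2}\ge a(1-\tfrac32r)$ by Bernoulli's inequality. ∎

**Remark.** The chord estimate is the Edmundson–Madansky inequality [5]. The inequality $h\le a$ is the one-node case of the Gauss quadrature bounds for secular functions used by Golub and von Matt [3]. Rewriting a secular equation before exploiting convexity, as in the proof of Theorem 1, is a familiar device in root-finding for trust-region and cubic models [6, 1].

## Appendix B: Proof of Proposition 4

It suffices to treat (7). The auxiliary instance behind (12) has the same $\lambda_1$, $g$, $\beta$ and $\sigma^*$, so each conclusion carries over to (11). We use the notation of (9), and recall that $t-s\le\delta$.

(a) By the Cauchy–Schwarz inequality,

$$
\sum_{i>m}\frac{c_i^2}{q_i^3}\le\frac1{g^2}\sum_{i=1}^n|c_i|\cdot\frac{|c_i|}{q_i}\le\frac{\|\mathbf b\|\,t}{g^2\rho}.
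$$

Thus (9) gives $t-s\le\beta\delta/g^2$.

(b) If $\beta\ge gB_1$, then $\beta/g^2\le\beta^2/(g^3B_1)$ and (a) applies. If $\sigma^*\ge\sqrt\beta$, then $t^2\ge\beta$, and Hölder's inequality gives

$$
\sum_{i=1}^n\frac{c_i^2}{q_i^3}\ge\frac1{\|\mathbf b\|}\Big(\sum_{i=1}^n\frac{c_i^2}{q_i^2}\Big)^{3/2}=\frac{t^3}{\rho^2\beta}\ge\frac t{\rho^2}.
$$

Also $B_1\le\max\{0,-\lambda_1\}+\sqrt\beta\le2t$. The factor multiplying $t-s$ in (9) is therefore at least $B_1/\rho^2$, while the right side is at most $\delta\|\mathbf b\|^2/g^3$. Hence $t-s\le\beta^2\delta/(g^3B_1)$.

Finally, (4) follows because $\min\{1,\beta^2/(g^3B_1)\}\le K(B_1)$ and $\mu+\sigma^*>g$. ∎
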